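# Bayesian Coresets: How Much Can Sparsity Gain over Rank?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constructing a Bayesian coreset is a sparse regression problem whose response is the sum of the columns of its design matrix. We ask how far below the rank of that matrix the size of a solution can fall when the observations are i.i.d. For every model, data distribution and sample size, the smallest exact coreset has at least one fifth of the rank, with high probability and up to lower-order terms. This holds even with arbitrary real weights. Once the rank has saturated, the fraction improves to one third, which is sharp. For approximate coresets, we bound the optimal error from below by a spectral tail of the design. As consequences, linear algebra is competitive with the optimal coreset on every i.i.d. problem, and restricted isometry keeps the optimal error away from zero.

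## 1 Introduction

A Bayesian coreset replaces the log-likelihood of $n$ observations by a weighted sum of $k$ of its terms (Huggins et al., 2016; Campbell and Broderick, 2019). Zhang et al. (2021) treat its construction as compressed sensing. They collect the individual log-likelihoods in a matrix $\Phi$, set $y=\Phi\mathbf 1$, and minimize $\|y-\Phi w\|^2$ over sparse $w\ge0$ by accelerated iterative hard thresholding (IHT). Under a restricted isometry property (RIP), they prove linear convergence up to the optimal residual $\|\epsilon\|$. Their corollary on convergence to the global optimum takes $\epsilon=0$.

There are two possible reasons for a small coreset to exist. One is low rank, since Carathéodory's theorem always gives an exact coreset with $\operatorname{rank}\Phi$ points. The other is the premise of compressed sensing: $\Phi$ has high rank, but a few well-chosen columns reproduce $y$. In the coreset problem, however, nobody plants a sparse signal. The response is a sum of independent random columns. *Can that sum have a representation much sparser than the rank?*

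We show that it cannot, whatever the model, although it can be three times sparser.

**Contributions.**

- We determine the smallest exact coreset size within a factor of five, for every model and data distribution, with no logarithmic loss (Theorem 1).
- We show that the sharp factor is three when the rank has saturated (Corollary 1 and Proposition 2).
- We prove a distribution-free spectral lower bound for approximate coresets (Theorem 2) and deduce an approximation guarantee that needs no RIP (Corollary 2).
- We show that, on i.i.d. data, the RIP condition used to analyze IHT forces a large optimal residual (Corollary 3).

## 2 Problem Formulation

Let $x_1,\dots,x_n$ be i.i.d. observations from any distribution, which need not belong to the model. Their log-likelihoods $\mathcal L_i(\theta)$ are finite and jointly measurable in the observation and the parameter. Given a prior $\pi_0$, write $\pi_w\propto\exp(\sum_iw_i\mathcal L_i)\pi_0$, so that the posterior is $\pi=\pi_{\mathbf 1}$.

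**Exact coresets.** Let $g_i$ be the class of $\mathcal L_i$ modulo constants and $\pi_0$-null functions. Put $\Phi=[g_1,\dots,g_n]$ and $y=\sum_ig_i$. Then $\pi_w=\pi$ if and only if $\Phi w=y$. Define
$$
k_\pm=\min\{\|w\|_0:\Phi w=y,\ w\in\mathbb R^n\},\qquad k_+=\min\{\|w\|_0:\Phi w=y,\ w\ge0\}.
$$
Carathéodory's theorem for cones gives $k_\pm\le k_+\le\operatorname{rank}\Phi$. The population counterpart of the rank is
$$
R(m)=\inf_V\{\dim V+m\,\mathbb P(g_1\notin V)\},
$$
where $V$ ranges over finite-dimensional linear subspaces. It counts the statistics shared by most observations, plus the expected number of exceptions among $m$. Bernstein's inequality, applied to the number of columns outside a nearly optimal $V$, gives
$$
\mathbb P\Big(\operatorname{rank}\Phi>R(n)+\sqrt{2R(n)u}+u\Big)\le e^{-u}\qquad(u>0).\tag{1}
$$

**Approximate coresets.** Here the $g_i$ are the centered log-likelihoods in $L^2(\hat\pi)$ for a weighting distribution $\hat\pi$, or their Monte Carlo projections in $\mathbb R^S$. We take $\hat\pi$ and the Monte Carlo draws to be independent of the $n$ observations, as when $\hat\pi$ is fitted on pilot data. Conditionally on them, the columns are i.i.d. in a Hilbert space. If $\hat\pi$ is instead selected from $M$ fixed candidates using the data, the failure probabilities below are multiplied by $M$. Set
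$$
f(w)=\|y-\Phi w\|^2,\qquad f_k=\min\{f(w):w\in\mathbb R^n,\ \|w\|_0\le k\}.
$$
Since signed weights are allowed, $f_k$ is at most the quantity $\|\epsilon\|^2$ of Zhang et al. For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define its spectral tail and soft rank by
$$
\tau_r(A)=\sum_{j>r}\sigma_j^2,\qquad N_s(A)=\sum_j\min(1,\sigma_j^2/s).
$$
For an integer $r\ge1$ and $s>0$,
$$
\tau_r(A)\ge rs\quad\Longrightarrow\quad N_s(A)\ge r.\tag{2}
$$
Indeed, either the first $r$ terms of $N_s$ equal one, or the later terms sum to $\tau_r/s$.

Unless stated otherwise, $c$ and $C$ denote positive universal constants.

## 3 Our Approach

We treat exact coresets first, then approximate ones, and then return to RIP. Proofs are in the appendix.

### 3.1 Exact coresets

**Theorem 1.** *For $\lambda\ge1$, let $\gamma_\lambda=3+\dfrac{4}{2+5\log_{10}\lambda}$. For every distribution of $g_1$, every $n\ge1$ and every $u>0$,*
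$$
\mathbb P\left(k_\pm\le\frac{R(n/\lambda)}{\gamma_\lambda}-u\right)\le500\sqrt\lambda\,\big(10\lambda^{3/2}\big)^{-u}.
$$

The theorem concerns equality of posteriors, so it involves no weighting distribution. It applies equally to i.i.d. columns in a Hilbert space. Note that $\gamma_1=5$ and that $\gamma_\lambda\downarrow3$. Combining the theorem with (1) gives the following, with $\lambda=1$ for part (i) and $u=1$ for part (ii).

**Corollary 1.** *(i) With probability at least $1-\delta$,*
$$
k_\pm\le k_+\le\operatorname{rank}\Phi\le5k_\pm+C\Big(\sqrt{k_\pm\log(2/\delta)}+\log(2/\delta)\Big).
$$
*(ii) Consider a sequence of problems with $R(n)\to\infty$ in which the rank saturates, meaning that $R(n/\lambda)/R(n)\to1$ for some $\lambda\to\infty$. Then $\operatorname{rank}\Phi\le(3+o_{\mathbb P}(1))\,k_\pm$.*

Carathéodory elimination, which never searches for a good support, is therefore a constant-factor approximation algorithm for the smallest exact coreset. Section 5.1 shows that the factor three is attained.

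To see where three comes from, suppose the sample has $t$ points per dimension. Each coreset point supplies one free weight, which matches one dimension of $y$. It also multiplies the number of available supports by about $t$. Each remaining dimension must be matched by coincidence, which has probability at most about $t^{-1/2}$. One point thus pays for three dimensions. The difficulty is that a general distribution has many values of $t$ at once, and a plain union bound over supports then loses a factor $\log n$.

### 3.2 Approximate coresets

**Theorem 2.** *Let $1\le k\le n$, $\delta\in(0,1)$ and $B=\log\big(2\sqrt n\binom{2n}{k}/\delta\big)$. With probability at least $1-\delta$, the following holds simultaneously for all $s>0$, all $L\ge1$ and all disjoint column blocks $\Phi_1,\dots,\Phi_L$ of $\Phi$:*
$$
f_k\ge\frac s4\left[\Big(\frac1L\sum_{b=1}^LN_s(\Phi_b)-k\Big)\Big(\log(1+L)-\frac12\Big)-2B\right].\tag{3}
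$$

No moment assumption is made. The right side can be computed from the observed matrix, and it bounds the error of every construction algorithm. To compare it with what can be achieved, we use the following rounding procedure.

> **Algorithm 1: Rank-$r$ rounding**
>
> **Input:** $\Phi$ and an integer $1\le r\le n$.
>
> 1. Let $z_i$ be the component of $g_i$ orthogonal to the top $r$ left singular vectors of $\Phi$. Set $w=\mathbf 1$, $h=n/r$, and
> $$\Psi(w)=\Big\|\sum_i(w_i-1)z_i\Big\|^2+2\sum_i\|z_i\|^2w_i(h-w_i).$$
> 2. While there is a set $F$ of $2r+2$ indices with $0<w_i<h$:
>    - Find $v\ne0$ supported on $F$ with $\sum v_i=0$, $\sum v_i(g_i-z_i)=0$ and $\|\sum v_iz_i\|^2\le2\sum v_i^2\|z_i\|^2$.
>    - Move $w$ to the endpoint of $(w+\mathbb Rv)\cap[0,h]^n$ with the smaller value of $\Psi$.
> 3. Return $w$.

**Proposition 1.** *For every $\Phi$, Algorithm 1 stops within $n$ rounds and returns $w\ge0$ with $\|w\|_0\le3r+1$ and $f(w)\le2(n/r)\tau_r(\Phi)$.*

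The cost is one singular value decomposition, followed by one eigenvalue problem of order $O(r)$ per round.

**Corollary 2.** *Let $r=k+\lceil20B\rceil=O(k\log(2n/k)+\log(1/\delta))$, and suppose $r\le n$. With probability at least $1-\delta$,*
$$
f_k\ge\frac{\tau_r(\Phi)}{50},
$$
*and Algorithm 1 returns at most $3r+1$ points with $f(w)\le100(n/r)f_k$.*

An accurate $k$-point coreset therefore forces all the columns to lie close to one subspace of dimension $O(k\log(2n/k))$. Section 5.2 shows that this logarithm, absent from Theorem 1, is necessary here.

### 3.3 Consequences for restricted isometry

Let $\alpha_m$ and $\beta_m$ be the best constants such that $\alpha_m\|w\|^2\le\|\Phi w\|^2\le\beta_m\|w\|^2$ for all $m$-sparse $w$. The linear convergence result of Zhang et al. requires, among other things,
$$
2\max\Big\{\frac{\beta_{2k}}{\alpha_{3k}}-1,\ 1-\frac{\alpha_{2k}}{\beta_{3k}}\Big\}+\frac{\beta_{4k}-\alpha_{4k}}{\alpha_{3k}}<1.
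$$
This implies both $\alpha_{4k}>0$ and $\beta_{2k}\le2\alpha_{2k}$.

**Corollary 3.** *(i) If $n\ge40k$, then $\mathbb P(\alpha_{4k}>0\text{ and }f_k=0)\le Ce^{-ck}$.*

*(ii) If $n\ge Ck$, then $\mathbb P\big(\beta_{2k}\le2\alpha_{2k}\text{ and }f_k<c\sum_i\|g_i\|^2\big)\le(k/n)^k$.*

Part (i) says that the RIP hypothesis and the hypothesis $\epsilon=0$ almost never hold together. It concerns only linear relations, so in $L^2(\hat\pi)$ it remains valid for any data-dependent $\hat\pi$ equivalent to the prior. Part (ii) says that under RIP the optimal error is at least a constant fraction of the summed variances of the individual log-likelihoods. Neither part says that IHT performs badly. They show that RIP cannot be the explanation when it finds a very accurate coreset.

## 4 Related Work

Naik et al. (2022) construct exact coresets when the log-likelihoods span a finite-dimensional space. Hayakawa et al. (2022) and Carrell et al. (2025) give upper bounds for kernel quadrature and thinning in terms of spectral decay. Proposition 1 belongs to this line, and we claim no new idea in it. It adapts the cube method (Deville and Tillé, 2004) and sub-isotropic rounding (Bansal, 2019). Our theorems supply the converse, that low rank is necessary.

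The closest lower bounds are the following. Campbell (2024, Corollary 4.3) proves that the KL error diverges for coresets with fewer points than the parameter dimension, under smoothness, curvature and nondegeneracy conditions. Turner et al. (2021) prove minimax bounds for coreset density estimation over Hölder classes, with polynomially bounded weights. Our bounds hold for each distribution, at each sample size, with unrestricted weights. They scale with the rank, which can far exceed the parameter dimension. Unlike Campbell's bound, ours measure approximation in the Hilbert objective and not in KL divergence.

Our tools come from Littlewood–Offord theory. Bandeira et al. (2017) ask how many signs must be flipped to bring a scalar random sum to a given value, and a factor three arises there from a similar balance. Lemma 1 is a Poisson version of the inequalities of Halász (1977) and Ferber et al. (2018, Theorem 1.11). Lemma 3 borrows the latter's use of Hölder's inequality over blocks, and avoids the factor exponential in the ambient dimension in their Theorem 1.15. The layers in Appendix A are the classical principal partition of a matroid, also known as its Harder–Narasimhan filtration. The main new step is to choose, for each candidate coreset, a quotient space in which the union bound loses no logarithm.

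## 5 Examples

### 5.1 Gaussian posterior inference

Take the Gaussian location model used in the first experiment of Zhang et al., with $\mathcal L_i(\theta)=-\frac12\|x_i-\theta\|^2$ and a Gaussian prior on $\mathbb R^D$. Then $g_i$ can be identified with $(x_i,1)$.

**Proposition 2.** *Fix $D\ge3$. Let the $x_i$ be uniform on $Q=\{-M,\dots,M\}^D$, and let $n=\lceil2|Q|\log|Q|\rceil$. With probability tending to one as $M\to\infty$,*
$$
\operatorname{rank}\Phi=D+1\qquad\text{and}\qquad k_+\le\lceil D/3\rceil+2.
$$

An affine hyperplane contains at most half of $Q$, so $R(m)=D+1$ for $m\ge2(D+1)$. Letting $D$ grow slowly shows that the constant in Corollary 1(ii) is sharp, even with nonnegative weights.

### 5.2 Limits of the spectral bound

We specify the next examples by their columns. Any finitely supported law on $\mathbb R^d$ arises from a model: take $\hat\pi$ uniform on $\{\pm1\}^d$ and $p(x\mid\theta)=a\,e^{\langle x,\theta\rangle}$ for a small $a>0$, with one extra outcome absorbing the remaining mass.

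**The logarithm is necessary.** Fix $k$, let $m=\lfloor\frac16\log_2n\rfloor$, and split the coordinates of $\mathbb R^{km}$ into $k$ groups of size $m$. Give each basis vector probability $1/n$. Spread the remaining probability uniformly over the vectors $\eta v$, where $v$ is a nonnegative integer vector supported in one group with $\|v\|_1\le2m$. There are at most $k\binom{3m}{m}\le k\sqrt n$ such vectors.

With probability tending to one, all of them occur, each group receives at most $2m$ basis vectors, and at least $km/2$ distinct basis vectors occur. The sum of the sampled basis vectors is then a combination of $k$ of the vectors $\eta v$. Hence $f_k\le(2mn\eta)^2$, while $\tau_{\lfloor km/4\rfloor}(\Phi)\ge km/4$. Here $\eta>0$ is arbitrarily small.

**The spectrum leaves a factor $n/k$ undetermined.** Let $z_i$ be uniform on an orthonormal set of size $n^3$, orthogonal to a unit vector $e_0$. With high probability the $z_i$ are distinct. If $g_i=e_0+z_i$, Cauchy–Schwarz gives $f_k\ge(n-k)^2/(k+1)$. If $g_i=\xi_i(e_0+z_i)$ with random signs $\xi_i$, matching the $e_0$ coordinate with one point gives $f_1\le n+(\sum\xi_i)^2=O_{\mathbb P}(n)$. The two matrices have identical singular values.

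### 5.3 Worst-case data

Independence is essential. Given a feasible system $Aw=b$ with $m$ columns, pad those columns with zeros and append the $m+1$ columns $\big((b-A\mathbf 1)/(m+1),\,z_l\big)$, where the $z_l$ are the vertices of a centered simplex in $\mathbb R^m$. The columns now sum to $(b,0)$. A solution with at most $m$ nonzero entries gives the new columns weight zero. So $k_\pm$ is the size of the sparsest solution of $Aw=b$, which is NP-hard to approximate within any constant (Amaldi and Kann, 1998).

## 6 Conclusion

On i.i.d. data, optimizing the support of an exact coreset gains at most a constant factor over Carathéodory elimination, and accurate approximate coresets require approximate low rank. Two questions remain open. Without saturation, we locate the best constant only between three and five. We also do not have an analogue of Theorem 2 for the KL divergence, or for an unrestricted data-dependent $\hat\pi$.

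---

# Appendix

Section A introduces the layers and states three lemmas. Section B contains all proofs.

## A Theoretical Analysis

Let $\Lambda$ be a finitely supported measure with rational masses on a finite-dimensional real space $E$. A *Poisson sample* with intensity $\Lambda$ contains each vector $g$ an independent $\operatorname{Poisson}(\Lambda\{g\})$ number of times. Let $Y$ be its sum, and put
$$
p(t)=\frac1{2\pi}\int_0^{2\pi}e^{-t(1-\cos x)}\,dx=e^{-t}I_0(t).
$$

**Lemma 1.** *Let $t>0$ be rational. If $\Lambda(E\setminus U)\ge t\operatorname{codim}U$ for every subspace $U$, then $\sup_a\mathbb P(Y=a)\le p(t)^{\dim E}$. Moreover, for real $t$,*
$$
p(t)\le\frac1{2\sqrt t}\quad(t\ge1),\qquad p(t)\le p(\lambda)^{t/\lambda}\quad(0<t\le\lambda).\tag{4}
$$

We now split a general measure into parts that each have a single density $t$. Suppose the support of $\Lambda$ spans $E$, and set $V_0=\{0\}$. While $V_{i-1}\ne E$, choose $V_i\supsetneq V_{i-1}$ to maximize
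$$
t_i=\Lambda(V_i\setminus V_{i-1})/r_i,\qquad r_i=\dim V_i-\dim V_{i-1}.
$$
Call $V_i\setminus V_{i-1}$ the $i$th *layer*. Maximality gives $t_1\ge t_2\ge\cdots>0$, and
$$
\Lambda(V_i\setminus U)\ge t_i(\dim V_i-\dim U)\qquad\text{whenever }V_{i-1}\subseteq U\subseteq V_i.\tag{5}
$$
For a subspace $W$, put $d_i(W)=\dim(W\cap V_i)-\dim(W\cap V_{i-1})$.

**Lemma 2.** *For every subspace $W\subseteq E$, we have $\mathbb P(Y\in W)\le\prod_ip(t_i)^{r_i-d_i(W)}$.*

For approximate coresets we need a bound on small balls that is free of the ambient dimension.

**Lemma 3.** *Let $A$ have finitely many columns in a Hilbert space, and let $A_1,\dots,A_L$ be disjoint column blocks. For a vector $\xi$ of independent uniform signs, any vector $v$ and any $s>0$,*
$$
\mathbb E\exp\Big(-\frac{\|A\xi-v\|^2}{2s}\Big)\le\exp\Big(-\frac{\log(1+L)-\frac12}{2L}\sum_{b=1}^LN_s(A_b)\Big).
$$

## B Proofs

### B.1 Proof of Lemma 1

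Edmonds (1965) shows that a multiset of vectors contains $L$ disjoint bases of $E$ if every subspace $U$ omits at least $L\operatorname{codim}U$ of its members. Choose $q$ so that $q\Lambda$ and $L=qt$ are integral. The multiset $q\Lambda$ then contains disjoint bases $\mathcal B_1,\dots,\mathcal B_L$. Fix an inner product on $E$. By the AM–GM inequality,
$$
\big|\mathbb Ee^{\mathrm i\langle\zeta,Y\rangle}\big|=\exp\Big(-\int(1-\cos\langle\zeta,g\rangle)\,d\Lambda(g)\Big)\le\frac1L\sum_b\prod_{g\in\mathcal B_b}e^{-t(1-\cos\langle\zeta,g\rangle)}.
$$
Average over $\zeta\sim\mathcal N(0,s^2I)$. The left side averages to at least $\mathbb Ee^{-s^2\|Y-a\|^2/2}\ge\mathbb P(Y=a)$. As $s\to\infty$, the phases belonging to a basis become independent and uniform modulo $2\pi$. So the average of the right side tends to $p(t)^{\dim E}$.

The second bound in (4) is Jensen's inequality. For the first, let $v(t)=\sqrt t\,p(t)$. Bessel's equation gives $v''+2v'=-v/(4t^2)$, so $e^{2t}v'(t)$ decreases. Since $I_0(1)=1.266\ldots$ and $I_1(1)=0.565\ldots$, we have $v(1)<1/2$ and $v'(1)=e^{-1}(I_1(1)-I_0(1)/2)<0$. Hence $v<1/2$ on $[1,\infty)$. ∎

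### B.2 Proof of Lemma 2

Let $Y_i$ be the sum of the points in layer $i$. These sums are independent. We show by induction on $l$ that
$$
\sup_a\mathbb P(Y_1+\dots+Y_l\in a+W)\le\prod_{i\le l}p(t_i)^{r_i-d_i(W)}.
$$
The sum lies in $V_l$. If $a+W$ meets $V_l$, the intersection is $a'+(W\cap V_l)$ for some $a'\in V_l$. The event then forces $Y_l\in a'+U$, where $U=V_{l-1}+(W\cap V_l)$. The quotient $V_l/U$ has dimension $r_l-d_l(W)$, and by (5) the image of layer $l$ satisfies the hypothesis of Lemma 1 with $t=t_l$. This gives the $l$th factor. Conditioning on $Y_l$ and applying the induction hypothesis gives the others. ∎

### B.3 Proof of Theorem 1

Write $\gamma=\gamma_\lambda$, and let $\mu$ be the law of $g_1$.

**Step 1: reduction to finite support.** Let $\mu_N$ be the empirical law of $N$ independent draws from $\mu$, and let $R_N$ be the corresponding function $R$. Averaged over these draws, the law of $n$ samples from $\mu_N$ is within total variation $n^2/N$ of $\mu^{\otimes n}$.

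For fixed $m$ we have $R_N(m)\le m$, so a minimizing subspace can be taken to be spanned by at most $m$ of the draws. Apply Hoeffding's inequality to the remaining draws, and take a union bound over the at most $(N+1)^m$ spanning sets. This gives $R_N(m)\ge R(m)-o_{\mathbb P}(1)$. The claimed bound is continuous in $u$, so it suffices to treat finitely supported $\mu$ with rational masses.

**Step 2: notation.** Form the layers of $\Lambda=n\mu$ in the span $E$ of its support. Let $J\ge0$ be the number of layers with $t_i\ge\lambda$, and put
$$
h_i=\max(1,t_i/\lambda),\qquad a_i=r_i\min(1,t_i/\lambda),\qquad A_j=\sum_{i>j}a_i.
$$
Set $h_i=1$ beyond the last layer. Layer $i$ has mass $\lambda h_ia_i$. Also,
$$
A_0=\dim V_J+\Lambda(E\setminus V_J)/\lambda\ge R(n/\lambda),\qquad A_{j-1}-A_j=r_j\ge1\quad(1\le j\le J).
$$

**Step 3: choosing a quotient.** For $0\le j\le J$, call a set $T$ of sample points a *$j$-witness* if it is linearly independent modulo $V_j$ and the space $W_T=V_j+\operatorname{span}T$ satisfies:

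- (a) $|T|\le A_j/\gamma-u$;
- (b) $\sum_{j<i\le l}\big(r_i-3d_i(W_T)\big)\ge1$ for every $l$ with $j<l\le J$;
- (c) the sum of the sample lies in $W_T$.

We claim that some witness exists if $k_\pm\le A_0/\gamma-u$. Let $W$ be the span of a smallest coreset, and let $K_j=\sum_{i>j}d_i(W)$, the dimension of its image in $E/V_j$. Choose the *largest* $j\in\{0,\dots,J\}$ that maximizes $A_j-\gamma K_j$. Let $T$ consist of $K_j$ coreset points that form a basis of this image.

Then $W_T=V_j+W$, which gives (c) and shows that $d_i(W_T)=d_i(W)$ for $i>j$. Comparing $j$ with the index $0$ gives (a). Comparing $j$ with $l>j$ gives $\sum_{j<i\le l}(r_i-\gamma d_i(W))>0$. Since $\gamma\ge3$, the integer in (b) is positive. This proves the claim.

**Step 4: counting witnesses in a Poisson sample.** Fix $j$ and a set $T$ of $K$ vectors that is independent modulo $V_j$ and satisfies (b). Write $d_i=d_i(W_T)$, and let $k_i$ count the members of $T$ in layer $i$. By independence, $\sum_{j<i\le l}k_i\le\sum_{j<i\le l}d_i$. So (b) implies
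$$
\sum_{j<i\le l}(r_i-d_i-2k_i)\ge1\qquad(j<l\le J).
$$
The sequence $\log h_i$ is nonincreasing and vanishes for $i>J$. Summation by parts therefore yields
$$
\sum_{i>j}(r_i-d_i-2k_i)\log h_i\ge\log h_{j+1}.\tag{6}
$$

By (4), we have $p(t_i)\le(2\sqrt\lambda)^{-1}h_i^{-1/2}$ for $i\le J$, and $p(t_i)\le(2\sqrt\lambda)^{-t_i/\lambda}$ for $i>J$. In both cases,
$$
p(t_i)^{r_i-d_i}\le(2\sqrt\lambda)^{d_i-a_i}\,h_i^{-(r_i-d_i)/2}.
$$
Write $h(g)=h_i$ for $g$ in layer $i$. Since $\sum_{i>j}d_i=K$, Lemma 2 and (6) give
$$
\mathbb P(Y\in W_T)\le(2\sqrt\lambda)^{K-A_j}\,h_{j+1}^{-1/2}\prod_{g\in T}h(g)^{-1}.\tag{7}
$$

We now use the Mecke formula (Last and Penrose, 2017, Chapter 4). It says that the expected number of $K$-point subsets $T$ of a Poisson sample with a given property is $1/K!$ times the $\Lambda^{\otimes K}$-integral of the probability of that property when $T$ is added to the sample. Adding $T$ does not change $Y$ modulo $W_T$, and $\int_{E\setminus V_j}h^{-1}d\Lambda=\lambda A_j$. By (7), the expected number of $j$-witnesses is at most
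$$
h_{j+1}^{-1/2}(2\sqrt\lambda)^{-A_j}\sum_{0\le K\le A_j/\gamma-u}\frac{(2\lambda^{3/2}A_j)^K}{K!}.
$$
Put $z=10\lambda^{3/2}$. Each numerator equals $z^K(A_j/5)^K$, so the sum is at most $z^{A_j/\gamma-u}e^{A_j/5}$. The definition of $\gamma$ gives $z^{1/\gamma}=10^{1/5}\sqrt\lambda$. Hence a Poisson sample has a $j$-witness with probability at most
$$
h_{j+1}^{-1/2}\,z^{-u}q^{A_j},\qquad q=\tfrac12(10e)^{1/5}<\tfrac{31}{32}.\tag{8}
$$

**Step 5: returning to $n$ observations.** The existence of a $j$-witness depends only on the points outside $V_j$. Let $m=\Lambda(E\setminus V_j)\le\lambda h_{j+1}A_j$. The number of these points is $\operatorname{Bin}(n,m/n)$ in the actual sample and $\operatorname{Poisson}(m)$ in the Poisson sample. Given that number, their law is the same in both. For each $i\le n$,
$$
\mathbb P(\operatorname{Bin}(n,m/n)=i)=\mathbb P(\operatorname{Poisson}(m)=i)\,\frac{\mathbb P(\operatorname{Poisson}(n-m)=n-i)}{\mathbb P(\operatorname{Poisson}(n)=n)}.
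$$
The denominator is at least $1/(e\sqrt n)$. By Lemma 1 in dimension one, the numerator is at most $\max(1,n-m)^{-1/2}$. So the ratio is at most
$$
e\sqrt{m+1}\le e\sqrt{\lambda h_{j+1}(A_j+1)}.
$$
The factor $h_{j+1}^{1/2}$ cancels against (8). Each interval $[i,i+1)$ contains at most one of $A_0,\dots,A_J$. By Cauchy–Schwarz, the probability that any witness exists is therefore at most
$$
e\sqrt\lambda\,z^{-u}\sum_{i\ge0}\sqrt{i+2}\,q^i\le32\sqrt{33}\,e\sqrt\lambda\,z^{-u}<500\sqrt\lambda\,z^{-u}.\qquad∎
$$

### B.4 Proof of Lemma 3

Rescale so that $s=1$, and let $\zeta$ be a standard Gaussian vector in the span of $v$ and the columns $a_i$. The Gaussian Fourier identity and Hölder's inequality give
$$
\mathbb Ee^{-\|A\xi-v\|^2/2}\le\mathbb E\prod_i|\cos\langle\zeta,a_i\rangle|\le\prod_{b=1}^L\Big(\mathbb E\prod_{a_i\in A_b}|\cos\langle\zeta,a_i\rangle|^L\Big)^{1/L}.\tag{9}
$$

Let $\Theta(t)=\sum_{j\in\mathbb Z}e^{-2tj^2}$. Poisson summation, followed by pairing $j$ with $-j$, shows that
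$$
\frac{\sum_je^{-2j^2/L}e^{2\mathrm ijx}}{\Theta(1/L)}=\frac{\sum_je^{-L(x-\pi j)^2/2}}{\sum_je^{-L\pi^2j^2/2}}\ge e^{-Lx^2/2}.
$$
The left side is $\pi$-periodic, and $|\cos x|\le e^{-x^2/2}$ for $|x|\le\pi/2$. So the left side dominates $|\cos x|^L$ everywhere.

Fix a block with $m$ columns. Let $K$ be its Gram matrix with all eigenvalues above one replaced by one. Then $K\preceq A_b^\top A_b$ and $\operatorname{tr}K=N_1(A_b)$. The expectation for this block in (9) is at most
$$
\Theta(1/L)^{-m}\sum_{j\in\mathbb Z^m}\exp\big(-2j^\top(K+I/L)j\big).\tag{10}
$$
Use the Cholesky factorization to write the quadratic form as $\sum_it_i(j_i+\sum_{l>i}U_{il}j_l)^2$. The pivots satisfy $1/L\le t_i\le K_{ii}+1/L$ and $\prod_i(Lt_i)=\det(I+LK)$. By Poisson summation, $\sum_je^{-2t(j+a)^2}\le\Theta(t)$ for every real $a$. Summing over $j_1$, then $j_2$, and so on, bounds (10) by $\prod_i\big(\Theta(t_i)/\Theta(1/L)\big)$.

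Next put $\vartheta(t)=\sqrt{2t/\pi}\,\Theta(t)=\sum_je^{-\pi^2j^2/(2t)}$. We claim that $(\log\vartheta)'\le1/4$. For $t\ge2$ this holds because $\Theta$ decreases. For $t\le2$, we have $\vartheta\ge1$ and
$$
\vartheta'(t)=\sum_{j\ge1}\frac{\pi^2j^2}{t^2}e^{-\pi^2j^2/(2t)}\le\vartheta'(2)<0.21,
$$
since each term increases on $(0,2]$. It follows that (10) is at most
$$
\prod_i(Lt_i)^{-1/2}e^{(t_i-1/L)/4}\le\det(I+LK)^{-1/2}e^{\operatorname{tr}K/4}.
$$
Since $0\preceq K\preceq I$, concavity gives $\log\det(I+LK)\ge\log(1+L)\operatorname{tr}K$. Substituting into (9) completes the proof. ∎

### B.5 Proof of Theorem 2

We use a ghost sample. Draw a matrix $G$ with $2n$ i.i.d. columns, together with independent uniform signs $\xi$, and select the columns with positive sign. Their sum is $\frac12G(\mathbf 1+\xi)$. With probability at least $1/(2\sqrt n)$, exactly $n$ columns are selected. Conditionally on that event, they have the law of $\Phi$.

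Condition on $G$. For a $k$-subset $T\subseteq[2n]$, let $P_T$ project orthogonally away from the columns indexed by $T$, and put $f_T=\frac14\|P_TG(\mathbf 1+\xi)\|^2$. Fix $s$ and disjoint blocks $G_1,\dots,G_L$, and let $x$ be the corresponding right side of (3). Interlacing gives $N_s(P_TG_b)\ge N_s(G_b)-k$. By Lemma 3 and Markov's inequality,
$$
\mathbb P_\xi(f_T\le x)\le e^{2x/s}\,\mathbb E_\xi e^{-2f_T/s}\le e^{-B}.
$$
Let $X(G)$ be the supremum of $x$ over all choices of $s$ and blocks. Taking a union bound over $T$ and letting $x\uparrow X(G)$ gives
$$
\mathbb P\Big(\min_Tf_T<X(G)\Big)\le\binom{2n}ke^{-B}=\frac{\delta}{2\sqrt n}.
$$
Conditioning on exactly $n$ selected columns raises this to at most $\delta$. Finally, $f_k\ge\min_Tf_T$, and $X(G)\ge X(\Phi)$ because blocks of $\Phi$ are blocks of $G$. ∎

### B.6 Proofs of Proposition 1 and Corollary 2

The linear constraints on $v$ leave a subspace of dimension at least $r+1$. The Gram matrix of the normalized nonzero $z_i$, $i\in F$, has trace at most $2r+2$, so at most $r$ of its eigenvalues exceed two. The form $\|\sum v_iz_i\|^2-2\sum v_i^2\|z_i\|^2$ therefore has at most $r$ positive eigenvalues. It cannot be positive definite on that subspace, so the required $v$ exists.

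Along the line $w+\mathbb Rv$ the function $\Psi$ is concave, so the move does not increase it. Each move fixes another coordinate at $0$ or $h$. At termination $\sum w_i=n$, so at most $r$ weights equal $h$, and at most $2r+1$ lie in $(0,h)$. The components along the top singular vectors are preserved throughout. Hence
$$
f(w)=\Big\|\sum(w_i-1)z_i\Big\|^2\le\Psi(w)\le\Psi(\mathbf 1)=2(h-1)\tau_r(\Phi).
$$
This proves Proposition 1.

For Corollary 2 we may assume that $\tau_r=\tau_r(\Phi)>0$. Apply (3) with $L=1$ and $s=\tau_r/r$, and use (2). Since $2B\le(r-k)/10$,
$$
f_k\ge\frac{\tau_r}{4}\cdot\frac{r-k}{r}\Big(\log2-\frac12-\frac1{10}\Big).
$$
Because $B\ge k\log2$, we have $(r-k)/r>0.93$. The right side thus exceeds $\tau_r/50$, and Proposition 1 gives the remaining claim. ∎

### B.7 Proof of Corollary 3

**(i)** Suppose first that $R(4k)\le3.8k$. By (1), the first $4k$ columns are linearly independent with probability at most $e^{-ck}$. Otherwise, take $\lambda=10$, so that $\gamma_\lambda=25/7$. Then $R(n/10)/\gamma_\lambda\ge1.064k$, and Theorem 1 with $u=0.064k$ gives $\mathbb P(k_\pm\le k)\le Ce^{-ck}$.

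**(ii)** We do not optimize the constants. Put
$$
L=\lceil e^{32}\rceil,\qquad m=\lfloor n/L\rfloor,\qquad r=\Big\lfloor\frac k4\log\frac m{8k}\Big\rfloor,\qquad\delta=(k/n)^k.
$$
If $n/k$ exceeds a universal constant, then $B\le3k\log(n/k)$ and $r-k\ge\max\{r/2,\ \frac k5\log(n/k)\}$. In particular, $2B\le30(r-k)$.

Suppose that $\Phi\ne0$ and $\beta_{2k}\le2\alpha$, where $\alpha=\alpha_{2k}$. We show by a standard volume argument that every block of $m$ columns has $\tau_r\ge m\alpha/64$. If not, at least $m/2$ of its columns lie within distance $\sqrt{\alpha/32}$ of a subspace $V$ of dimension at most $r$. Among these columns there are at least $(m/8k)^{k/2}\ge e^{2r}$ subsets of size $k$ whose pairwise intersections have size less than $k/2$ (Foucart and Rauhut, 2013, Lemma 10.12).

By averaging over signs, each subset has a signed sum within $\sqrt{k\alpha/32}$ of $V$. By RIP, these sums have norm at most $\sqrt{2k\alpha}$ and pairwise distances at least $\sqrt{k\alpha}$. Their projections onto $V$ are thus $0.6\sqrt{k\alpha}$-separated. Comparing volumes, there are at most $(1+2\sqrt2/0.6)^r<e^{2r}$ of them, which is a contradiction.

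Now apply (2) and (3) to $L$ disjoint blocks of $m$ columns, with $s=m\alpha/(64r)$. On the event of Theorem 2,
$$
f_k\ge\frac s4(r-k)(31.5-30)\ge\frac{m\alpha}{512}\ge c\sum_i\|g_i\|^2,
$$
where the last step uses $\|g_i\|^2\le2\alpha$. ∎

### B.8 Proof of Proposition 2

In this proof, constants depend on $D$. We use Minkowski's second theorem and two standard facts about lattices (see Schmidt, 1968). First, $W\cap\mathbb Z^D$ and $W^\perp\cap\mathbb Z^D$ have the same covolume for every rational subspace $W$. Second, every lattice has a basis whose product of lengths is at most $C$ times its covolume.

Put $k=\lceil D/3\rceil+1$, so that $2\le k<D$. Let $X=\sum_ix_i$ and $H=M\sqrt n\log M=M^{D/2+1+o(1)}$. The characteristic function of one coordinate of $x_1$ has modulus at most $\max(e^{-cM^2t^2},1/2)$ on $[-\pi,\pi]$. Fourier inversion gives
$$
\sup_a\mathbb P(X=a)\le C(M\sqrt n)^{-D}=C(\log M)^DH^{-D}.\tag{11}
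$$
With probability tending to one, every point of $Q$ occurs in the sample and $0<\|X\|\le H$. On this event the rank is $D+1$.

**A lattice of small covolume contains $X$.** The lattice $X^\perp\cap\mathbb Z^D$ has rank $D-1$ and covolume at most $H$. By Minkowski's theorem, it contains $D-k$ independent vectors whose product of lengths is at most $CH^{(D-k)/(D-1)}$. The integer vectors orthogonal to them form a lattice of rank $k$ that contains $X$, and its covolume is at most that product.

Choose a basis $b_1,\dots,b_k$ of this lattice that minimizes the product of lengths, ordered by increasing length. Then
$$
\prod_i\|b_i\|\le\Delta:=CH^{(D-k)/(D-1)},\qquad|\langle b_k,b_1\rangle|\le\tfrac12\|b_1\|^2.
$$
The second inequality holds because $b_k\pm b_1$ cannot be shorter than $b_k$. Since $3k>D+2$, we have $(D/2+1)(D-k)/(D-1)<k$. So $\Delta\le M^{k(1-\eta)}$ for some $\eta>0$ and all large $M$.

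**Its basis lies in $Q$.** Suppose that $\|b_k\|>M$. Since $\|b_1\|\le\Delta^{1/k}$, we then have $\|b_1\|/\|b_k\|\le M^{-\eta}$. We count such bases in dyadic classes $m_i\le\|b_i\|<2m_i$, of which there are $O((\log M)^k)$.

The vector $b_k$ lies in a slab of width $\|b_1\|\ge1$, so a class contains at most $C(m_1/m_k)\prod_im_i^D$ bases. Each generates a lattice with covolume at least $c\prod_im_i$ and basis lengths at most $\Delta\le CH$. Such a lattice has at most $CH^k/\prod_im_i$ points of norm at most $H$. By (11), the probability that $X$ is one of these points, for any such basis, is at most
$$
(\log M)^{O(1)}M^{-\eta}\Delta^{D-1}H^{k-D}=(\log M)^{O(1)}M^{-\eta}\longrightarrow0.
$$

**The coreset.** With probability tending to one, all the vectors $\pm b_i$ are therefore sample points. Write $X=\sum_ic_ib_i$. Cramer's rule and the choice of basis give $|c_i|\le CH$, which is $o(n)$ because $D\ge3$. Give weight $|c_i|$ to the point $\operatorname{sign}(c_i)b_i$, and weight $n-\sum_i|c_i|\ge0$ to the point $0$. These weights have total $n$ and weighted sum $X$. They reproduce the posterior exactly, using at most $k+1$ points. ∎
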